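\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cPin}{\mathcal{P}^{\circ}}
\newcommand{\hP}{\hat{P}_T}
\newcommand{\hc}{\hat{c}}
\newcommand{\hx}{\hat{x}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Data-Driven Formulations and Their Phase Transitions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the question of how much a data-driven cost estimate must be inflated if it may fall below the true cost only with probability about $e^{-a_T}$, where $T$ is the sample size. Bennouna and Van Parys showed that the least conservative estimate is the worst-case loss when $a_T\gg T$, a Kullback--Leibler robust cost when $a_T\sim rT$, and a variance penalized cost when $a_T\ll T$, both for predicting costs and for prescribing decisions. We give a short and elementary proof of all six statements. One likelihood ratio estimate supplies every lower bound. In the subexponential regime, which takes up most of the original proof, we apply this estimate at two points on a line and add the resulting inequalities. No large or moderate deviation principle is used, and no limiting predictor is extracted. The argument also covers concave competitors that are not differentiable.
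\end{abstract}

\section{Data-Driven Decision Making}

A decision $x$ is chosen from a nonempty compact metric space $\cX$ and incurs the loss $\ell(x,\xi)$. The outcome $\xi$ is random with values in $\Sigma=\{1,\dots,d\}$, and each $\ell(\cdot,i)$ is continuous. Let $\cP$ be the simplex of distributions on $\Sigma$ and $\cPin$ the set of those with full support. We write
\[
c(x,P)=\sum_{i\in\Sigma}\ell(x,i)P(i),\qquad
c^\star(P)=\min_{x\in\cX}c(x,P),\qquad
\sigma(x,P)=\sqrt{\Var_P(\ell(x,\xi))},
\]
and use the first formula to define $c(x,v)$ for any $v\in\mathbb{R}^d$. The law $P$ of $\xi$ is known only through the empirical distribution $\hP$ of $T$ independent samples. Probabilities concerning these samples are denoted by $P^\infty$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $I(Q,P)=\sum_i Q(i)\log(Q(i)/P(i))\in[0,\infty]$ is the relative entropy. It is jointly convex and lower semicontinuous, and Pinsker's inequality gives $\|Q-P\|^2\le 2I(Q,P)$. We fix positive numbers $a_T$ with
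\[
a_T\to\infty,\qquad a_T/T\to r\in[0,\infty],\qquad\text{and put}\qquad s_T=\sqrt{2a_T/T}.
\]
The cases $r=\infty$, $0<r<\infty$ and $r=0$ are the \emph{superexponential}, \emph{exponential} and \emph{subexponential} regimes. We now recall the two problems posed by Bennouna and Van Parys \cite{BVP}.

\subsection{Prediction Problems}

\begin{definition}[Regular Predictors]
A predictor is a sequence of functions $\hc(\cdot,\cdot,T):\cX\times\cP\to\mathbb{R}$, $T\ge1$. It is \emph{regular} if
\begin{itemize}
\item[(R1)] these functions are uniformly bounded and equicontinuous on $\cX\times\cP$;
\item[(R2)] they are differentiable in the second argument on $\cPin$, and their gradients are uniformly bounded and equicontinuous on $\cX\times K$ for each compact $K\subset\cPin$.
\end{itemize}
Gradients and balls are taken within the affine hull of $\cP$.
\end{definition}

\paragraph{Out-of-Sample Guarantees.}
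A predictor disappoints when the true cost exceeds its estimate $\hc(x,\hP,T)$. The guarantee required at $(x,P)$ is
\begin{equation}\label{eq:pred}
\limsup_{T\to\infty}\frac1{a_T}\log P^\infty\Big(c(x,P)>\hc(x,\hP,T)\Big)\le-1 .
\end{equation}

\paragraph{Accuracy.}
Predictors are compared by the amount they add to the empirical cost. With the convention $0/0=1$, we write $\hc_1\preceq\hc_2$ if
\[
\limsup_{T\to\infty}\frac{|\hc_1(x,Q,T)-c(x,Q)|}{|\hc_2(x,Q,T)-c(x,Q)|}\le1\qquad\forall x\in\cX,\ Q\in\cPin .
\]

\subsection{Prescription Problems}

A \emph{prescriptor} of $\hc$ is any selection $\hx_T(Q)\in\argmin_{x\in\cX}\hc(x,Q,T)$. The cost it announces is $\hc^\star(Q,T)=\min_{x\in\cX}\hc(x,Q,T)$.

\paragraph{Out-of-Sample Guarantees.}
Only the prescribed decision matters here. The guarantee required of the pair $(\hc,\hx)$ at $P$ is
\begin{equation}\label{eq:presc}
\limsup_{T\to\infty}\frac1{a_T}\log P^\infty\Big(c(\hx_T(\hP),P)>\hc^\star(\hP,T)\Big)\le-1 .
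\end{equation}

\paragraph{Accuracy.}
With the same convention as before, we write $(\hc_1,\hx_1)\preceq(\hc_2,\hx_2)$ if
\[
\limsup_{T\to\infty}\frac{|\hc_1^\star(Q,T)-c^\star(Q)|}{|\hc_2^\star(Q,T)-c^\star(Q)|}\le1\qquad\forall Q\in\cPin .
\]
In either problem, a formulation is \emph{feasible} if it is regular and meets the guarantee. A feasible formulation is \emph{strongly optimal} if it precedes every other feasible one.

\subsection{Summary of Results}

Consider the predictor
\begin{equation}\label{eq:opt}
\hc_r(x,Q,T)=
\begin{cases}
\max\{c(x,P):P\in\cP,\ I(Q,P)\le r\} & \text{if } 0<r\le\infty,\\[2pt]
c(x,Q)+s_T\,\sigma(x,Q) & \text{if } r=0,
\end{cases}
\end{equation}
and let $\hx_r$ be any of its prescriptors. For $r=\infty$ the constraint is void, so that $\hc_\infty(x,Q,T)=\max_i\ell(x,i)$. The following statement collects the six optimality theorems of \cite{BVP}, namely Theorems 3.3, 3.6, 3.13, 4.2, 4.4 and 4.10 of the arXiv version.

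\begin{theorem}[Strong Optimality; Bennouna and Van Parys]\label{thm:main}
Let $r\in[0,\infty]$.
\begin{itemize}
\item[(i)] The predictor $\hc_r$ is regular and satisfies \eqref{eq:pred} on $\cX\times\cP$. The pair $(\hc_r,\hx_r)$ satisfies \eqref{eq:presc} on $\cP$.
\item[(ii)] If $\hc$ is regular and satisfies \eqref{eq:pred} on $\cX\times\cPin$, then $\hc_r\preceq\hc$.
\item[(iii)] When $r=0$, assume that $c(\cdot,Q)$ has a unique minimizer for each $Q\in\cPin$. If $\hc$ is regular and $(\hc,\hx)$ satisfies \eqref{eq:presc} on $\cPin$, then $(\hc_r,\hx_r)\preceq(\hc,\hx)$.
\end{itemize}
\end{theorem}

The uniqueness assumption in (iii) is the one made in \cite{BVP}. Example \ref{ex:ties} shows that it cannot be dropped.

\begin{remark}[Regularity at the Boundary]
Definition 3.1 of \cite{BVP} states (R2) without the restriction to compact subsets of $\cPin$. Our class of competitors contains theirs, so (ii) and (iii) hold under either reading. The restriction is needed for (i) to be true. Indeed, for $d=2$, $\ell(x,i)=\mathbf 1\{i=1\}$ and $q=Q(1)$, we have $\hc_0=q+s_T\sqrt{q(1-q)}$, whose derivative is unbounded as $q\downarrow0$. For $0<r<\infty$, implicit differentiation shows that the derivative of $\hc_r$ grows like $e^{-r}\log(1/q)$.
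\end{remark}

Our contribution is the proof. Prediction at $x$ is prescription with the decision set $\{x\}$, so only (i) and (iii) need an argument. Part (i) follows from one concentration inequality that is valid in all regimes. Part (iii) follows from Lemma \ref{lem:key}, which says that the cost announced near a distribution $Q_T$ must account for each fixed $P$ with $\limsup_T T\,I(Q_T,P)/a_T<1$. To bound $\hc^\star(Q,T)$ from below we use it as in Table \ref{tab:proof}. For $r=0$, the first use gives a good bound when the slope of the competitor in a direction $v$ is large, and the second when it is small. The slope cancels when the two bounds are added.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|}
\hline
Regime & Data near $Q_T$ & True distribution $P$\\
\hline\hline
$r>0$ & $Q$ & finitely many $P$ with $I(Q,P)<r$\\
\hline
$r=0$, first use & $Q-s_Tv$ & $Q$\\
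$r=0$, second use & $Q+tv$, with $t>0$ fixed & $Q+tv$\\
\hline
\end{tabular}
\caption{The three uses of Lemma \ref{lem:key}.}
\label{tab:proof}
\end{table}

\paragraph{Limitations.}
As in \cite{BVP}, the set $\Sigma$ is finite and optimality is asymptotic. We do not revisit the side results of that paper, such as the convexity of $\hc_0$ or its finite sample bounds. None of them is needed below.

\section{Related Work}

\subsection{Optimal Decision-Making}

The search for a least conservative formulation goes back to Van Parys, Mohajerin Esfahani and Kuhn \cite{VEK}, who settled the exponential regime for predictors that do not depend on $T$. Sutter, Van Parys and Kuhn \cite{SVK} extended this to dependent data. Later work treats confidence intervals under a moderate deviation principle \cite{GS}, decisions under a Laplace principle \cite{SKS}, and the mean of a heavy-tailed variable \cite{VZ}. The settings and optimality criteria of these papers differ from those above, and we know of no proof of Theorem \ref{thm:main} other than the original one.

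That proof relies on Sanov's theorem and on the moderate deviation principle \cite{DZ}. For $r=0$ it argues by contradiction. It applies the Arzel\`a--Ascoli theorem twice, distinguishes whether the gradient of the limiting regularization vanishes, and constructs a shrinking open set of disappointing distributions. For prescription the argument is carried out again while tracking the minimizers of both predictors. We keep from \cite{BVP} the direction $v$ and the two length scales, which appear there in the two separate cases. What is new is that the scales are combined in one inequality for the optimal value. This removes the limiting predictor, the case distinction and the comparison of minimizers. For $r>0$, a finite cover of $\cX$ replaces the probabilistic compactness lemma that \cite{BVP} takes from \cite{SVK}.

\subsection{Confidence Bounds}

Our probabilistic tools are classical. Lemma \ref{lem:key} uses the change of measure behind Stein's lemma \cite{DZ} and Bahadur's bounds \cite{Bah}, a version of which serves in \cite{BVP} for prescription when $r>0$. Lemma \ref{lem:conc} is a weak form of a bound of Agrawal \cite{Agr}, and its proof follows Proposition II.2 and Remark 3 there. The link between $\chi^2$ balls and variance penalties is also well known \cite{DN,BVP}.

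Deep, Bassamboo and Juneja \cite{DBJ} use the data processing inequality to find three analogous regimes for the width of a confidence interval for a mean. Ming et al.\ \cite{MRS} obtain the sharp half-width $s_T\sigma$ for bounded means in the subexponential regime. Both papers require coverage under all distributions at each sample size. The guarantee \eqref{eq:pred} is weaker, since $P$ is fixed before $T$ grows. This weakness allows superefficiency (Example \ref{ex:hodges}), which a proof of Theorem \ref{thm:main} has to rule out.

\section{Feasible Data-Driven Formulations}

This section proves Theorem \ref{thm:main}(i). The only tail estimate we quote is Chernoff's bound \cite[Theorem 1]{Hoe}: if $d=2$ and $Q(1)\ge P(1)$, then $P^\infty(\hP(1)\ge Q(1))\le e^{-TI(Q,P)}$.

\begin{lemma}[Concentration]\label{lem:conc}
For all $P\in\cP$, $T\ge1$, $a\ge0$ and $\theta\in(0,1)$,
\[
P^\infty\big(T\,I(\hP,P)>a\big)\le\Big(\frac{2}{1-\theta}\Big)^{d-1}e^{-\theta a}.
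\]
\end{lemma}

\begin{proof}
Discarding outcomes of probability zero, assume $P\in\cPin$. Let $V=T\,I(\hP,P)$, with $V=0$ for an empty sample. By Markov's inequality it suffices to show that $\Eb e^{\theta V}\le(2/(1-\theta))^{d-1}$ for every sample size. For $d=1$ we have $V=0$. For $d=2$ the event $V>a$ consists of two binomial tails, each of probability at most $e^{-a}$ by Chernoff's bound. Hence
\[
\Eb e^{\theta V}\le1+\int_0^\infty\theta e^{\theta a}\,2e^{-a}\,da\le\frac2{1-\theta}.
\]
For $d>2$ the chain rule for relative entropy gives $V=V'+V''$. Here $V'$ is the same statistic for the binary sample recording which observations equal $d$, and $V''$ is the statistic for the subsample of observations different from $d$. Given the binary sample, this subsample is i.i.d.\ on $d-1$ outcomes with law $P(\cdot\mid\xi\ne d)$. The claim follows by conditioning and induction on $d$.
\end{proof}

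The next result holds simultaneously for all decisions, and so gives both \eqref{eq:pred} and \eqref{eq:presc}.

\begin{proposition}[Out-of-Sample Guarantee]\label{prop:feas}
For every $P\in\cP$,
\[
\limsup_{T\to\infty}\frac1{a_T}\log P^\infty\Big(\exists x\in\cX:\ c(x,P)>\hc_r(x,\hP,T)\Big)\le-1 .
\]
\end{proposition}

\begin{proof}
Fix $\theta\in(0,1)$. By Lemma \ref{lem:conc}, the event $I(\hP,P)>\theta a_T/T$ has probability $O(e^{-\theta^2a_T})$. Since $\theta$ is arbitrary, it suffices to show that for large $T$ and all $R\in\cP$,
\[
I(R,P)\le\theta a_T/T\quad\Longrightarrow\quad c(x,P)\le\hc_r(x,R,T)\quad\forall x\in\cX .
\]
For $r>0$ this follows from \eqref{eq:opt}, because $\theta a_T/T\le r$ eventually.

Let $r=0$. Any such $R$ vanishes outside the support $S$ of $P$ and satisfies $\|R-P\|\le s_T\to0$. For large $T$ the numbers $y_i=P(i)/R(i)-1$, $i\in S$, are therefore well defined, and they tend to zero uniformly over such $R$. As $\sum_{i\in S}R(i)y_i=0$,
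\[
I(R,P)=\sum_{i\in S}R(i)\big(y_i-\log(1+y_i)\big)=\big(\tfrac12+o(1)\big)\sum_{i\in S}R(i)y_i^2 .
\]
Thus $\sum_{i\in S}R(i)y_i^2\le s_T^2$ for large $T$, and the Cauchy--Schwarz inequality gives
\[
c(x,P)-c(x,R)=\sum_{i\in S}R(i)\,y_i\,\big(\ell(x,i)-c(x,R)\big)\le s_T\,\sigma(x,R).\qedhere
\]
\end{proof}

\begin{proposition}[Regularity]\label{prop:reg}
The predictor $\hc_r$ is regular.
\end{proposition}

This is a routine consequence of the concavity of $\hc_r$ in $Q$; see Appendix \ref{app:reg}.

\section{Optimal Data-Driven Prediction and Prescription}\label{sec:opt}

Throughout this section, $\hc$ is a regular predictor and $(\hc,\hx)$ satisfies \eqref{eq:presc} on $\cPin$. We abbreviate $h_T=\hc^\star(\cdot,T)$. Recall that equicontinuity on a compact metric space is uniform. The guarantee enters only through the following lemma.

\begin{lemma}[Change of Measure]\label{lem:key}
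Let $(Q_T)$ be distributions converging to a point of $\cPin$, and let $F\subset\cPin$ be a nonempty finite set with
\[
\limsup_{T\to\infty}\frac{T\,I(Q_T,P)}{a_T}<1\qquad\forall P\in F .
\]
Then for all large $T$ there is $R_T\in\cP$ such that
\[
\|R_T-Q_T\|\le\frac2{\sqrt T}\qquad\text{and}\qquad h_T(R_T)\ge\min_{x\in\cX}\max_{P\in F}c(x,P).
\]
\end{lemma}

\begin{proof}
Draw the $T$ samples from $Q_T$, and let $B_T$ be the event $\|\hP-Q_T\|\le2/\sqrt T$. Since $\Eb\|\hP-Q_T\|^2\le1/T$, Markov's inequality gives $Q_T^\infty(B_T)\ge3/4$.

Fix $P\in F$ and put $w_T(i)=\log(Q_T(i)/P(i))$. The entries of $Q_T$ and $P$ stay away from zero for large $T$, so $\|w_T\|=O(\|Q_T-P\|)=O(\sqrt{a_T/T})$ by Pinsker's inequality. On $B_T$, the log-likelihood ratio of the sample under $Q_T$ against $P$ is therefore
\[
T\langle\hP,w_T\rangle\le T\,I(Q_T,P)+2\sqrt T\,\|w_T\|=T\,I(Q_T,P)+O(\sqrt{a_T})\le\theta a_T
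\]
for some $\theta<1$ and all large $T$. If $D_T(P)$ denotes the disappointment event in \eqref{eq:presc}, then
\[
Q_T^\infty\big(B_T\cap D_T(P)\big)\le e^{\theta a_T}P^\infty\big(D_T(P)\big)\longrightarrow0 .
\]
As $F$ is finite, for large $T$ some sample lies in $B_T$ and in none of the events $D_T(P)$. Its empirical distribution $R_T$ satisfies $h_T(R_T)\ge c(\hx_T(R_T),P)$ for all $P\in F$.
\end{proof}

\subsection{The Exponential and Superexponential Regimes ($r>0$)}

\begin{proposition}[Lower Bound]\label{prop:exp}
If $r>0$ and $Q\in\cPin$, then $\liminf_{T\to\infty}h_T(Q)\ge\hc_r^\star(Q)$, where we omit the argument $T$ on which $\hc_r^\star$ does not depend.
\end{proposition}

\begin{proof}
Let $b<\hc_r^\star(Q)$. For each $x$ there is $P\in\cP$ with $I(Q,P)\le r$ and $c(x,P)>b$. After moving $P$ slightly towards $Q$, we still have $c(x,P)>b$, and now $P\in\cPin$ and $I(Q,P)<r$. The last inequality follows from convexity if $r<\infty$, and from full support if $r=\infty$. Finitely many of the open sets $\{x:c(x,P)>b\}$ obtained in this way cover $\cX$. Let $F$ consist of the corresponding $P$. Lemma \ref{lem:key} with $Q_T=Q$ gives $R_T\to Q$ with $h_T(R_T)>b$. By (R1),
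\[
|h_T(R_T)-h_T(Q)|\le\max_{x\in\cX}|\hc(x,R_T,T)-\hc(x,Q,T)|\longrightarrow0 .
\]
Hence $\liminf_T h_T(Q)\ge b$.
\end{proof}

\subsection{The Subexponential Regime ($r=0$)}

\begin{proposition}[Lower Bound]\label{prop:sub}
If $r=0$, $Q\in\cPin$ and $c(\cdot,Q)$ has a unique minimizer $x^\star$, then
\[
\liminf_{T\to\infty}\frac{h_T(Q)-c^\star(Q)}{s_T}\ge\sigma(x^\star,Q).
\]
\end{proposition}

\begin{proof}
Write $\delta_T=h_T(Q)-c^\star(Q)$ and $\sigma=\sigma(x^\star,Q)$. Fix $\theta\in(0,1)$ and put
\[
v(i)=\theta\,Q(i)\big(\ell(x^\star,i)-c^\star(Q)\big)/\sigma,
\]
or $v=0$ if $\sigma=0$. Then $\sum_i v(i)=0$, $\sum_i v(i)^2/Q(i)\le\theta^2$ and $c(x^\star,v)=\theta\sigma$.

We need two consequences of (R2). First, on a closed ball $K\subset\cPin$ around $Q$, the functions $\hc(x,\cdot,T)$ have a common Lipschitz constant $L$, and hence so do their minima $h_T$. Second, $h_T$ lies below $\hc(\hx_T(Q),\cdot,T)$ and agrees with it at $Q$. Let $m_T$ be the derivative of the latter function at $Q$ in the direction $v$. By the mean value theorem and the equicontinuity of the gradients,
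\begin{equation}\label{eq:tangent}
h_T(Q+tv)\le h_T(Q)+t\,m_T+|t|\,\omega(|t|)\qquad\text{whenever } Q+tv\in K,
\end{equation}
where $\omega$ does not depend on $T$ and $\omega(t)\to0$ as $t\downarrow0$.

\emph{The point $Q-s_Tv$.} By Taylor's formula, $T\,I(Q-s_Tv,Q)/a_T\to\sum_i v(i)^2/Q(i)<1$. Lemma \ref{lem:key} with $Q_T=Q-s_Tv$ and $F=\{Q\}$ thus gives
\[
h_T(Q-s_Tv)\ge c^\star(Q)-2L/\sqrt T
\]
for large $T$. Since $a_T\to\infty$, we have $1/\sqrt T=o(s_T)$. Taking $t=-s_T$ in \eqref{eq:tangent}, we obtain
\begin{equation}\label{eq:near}
\frac{\delta_T}{s_T}\ge m_T-o(1).
\end{equation}

\emph{The point $Q+tv$.} Fix $t>0$ with $Q+tv$ in the interior of $K$, and let $x_t$ minimize $c(\cdot,Q+tv)$. Lemma \ref{lem:key} with $Q_T=Q+tv$ and $F=\{Q+tv\}$ gives
\[
h_T(Q+tv)+2L/\sqrt T\ge c(x_t,Q+tv)\ge c^\star(Q)+t\,c(x_t,v)
\]
for large $T$. By \eqref{eq:tangent},
\begin{equation}\label{eq:far}
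\frac{\delta_T}{t}\ge c(x_t,v)-m_T-\omega(t)-o(1).
\end{equation}

Adding \eqref{eq:near} and \eqref{eq:far} eliminates $m_T$. The left side of the sum is $(1+s_T/t)\,\delta_T/s_T$, and $s_T/t\to0$. Therefore
\[
\liminf_{T\to\infty}\frac{\delta_T}{s_T}\ge c(x_t,v)-\omega(t).
\]
We finish as in Danskin's theorem \cite{Dan}. As $t\downarrow0$, every cluster point of $x_t$ minimizes $c(\cdot,Q)$, so $x_t\to x^\star$ and the right side tends to $c(x^\star,v)=\theta\sigma$. Now let $\theta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Propositions \ref{prop:feas} and \ref{prop:reg}.

For (iii), fix $Q\in\cPin$ and put $\gamma_T=\hc_r^\star(Q,T)-c^\star(Q)\ge0$ and $\delta_T=h_T(Q)-c^\star(Q)$. We must show that $\limsup_T\gamma_T/|\delta_T|\le1$. This is trivial if all $\gamma_T$ vanish, so suppose they do not. If $r>0$, then $\gamma_T$ is a constant $\gamma>0$, and $\liminf_T\delta_T\ge\gamma$ by Proposition \ref{prop:exp}. If $r=0$, evaluating $\hc_0$ at $x^\star$ gives $\gamma_T\le s_T\sigma(x^\star,Q)$. Thus $\sigma(x^\star,Q)>0$, and Proposition \ref{prop:sub} gives $\delta_T\ge(1-o(1))\,s_T\sigma(x^\star,Q)$. The claim follows in both cases.

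For (ii), fix $x\in\cX$ and apply (iii) with the decision set $\{x\}$. The minimizer is then unique, \eqref{eq:presc} becomes \eqref{eq:pred} at $x$, and the ratio defining the order on pairs becomes the ratio for predictors at $x$.
\end{proof}

\section{Discussion and Generalizations}

The proof shows what each assumption is used for. Section \ref{sec:opt} needs only that the functions $h_T$ have a common Lipschitz constant near $Q$ and satisfy \eqref{eq:tangent}. Both properties also hold when $\hc$ is uniformly bounded and concave in its second argument. In that case the $h_T$ are uniformly bounded and concave, and \eqref{eq:tangent} holds with $\omega=0$ and $m_T$ given by a supergradient. Parts (ii) and (iii) therefore extend to such competitors. These include total variation and Wasserstein robust predictors, which are piecewise linear in $Q$ and in general violate (R2).

When $r=0$, Lipschitz continuity alone is not enough. The following example is a variant of Hodges' superefficient estimator \cite[Chapter 8]{vdV}.

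\begin{example}[Superefficiency]\label{ex:hodges}
Let $r=0$ and $d=2$, with a single decision whose loss is $\mathbf 1\{\xi=1\}$. Write $p=P(1)$ and $q=Q(1)$, and consider
\[
\hc(q,T)=\min\Big\{q+s_T\sqrt{q(1-q)},\ \tfrac12+2\big|q-\tfrac12\big|\Big\}.
\]
The first term is $\hc_0$. The second never disappoints if $p\le1/2$. If $p>1/2$, it exceeds $p$ for all $q$ near $p$, and so disappoints with probability exponentially small in $T$. By a union bound, $\hc$ satisfies \eqref{eq:pred}. It also satisfies (R1) and is Lipschitz on compact subsets of $(0,1)$, uniformly in $T$. Yet it adds nothing to the cost at $q=1/2$, where $\hc_0$ adds $s_T/2$.
\end{example}

Uniqueness of the minimizer is used only at the point $Q$ of comparison, to conclude that $x_t\to x^\star$. Without it, part (iii) is false.

\begin{example}[Ties]\label{ex:ties}
Let $r=0$, $\cX=\Sigma=\{1,2\}$ and $\ell(x,i)=\mathbf 1\{x=i\}$, so that $c(x,P)=P(x)$. Take the regular predictor $\hc\equiv1/2$ with the prescriptor $\hx_T(Q)\in\argmin_xQ(x)$. This pair never disappoints if $P$ is uniform. Otherwise it disappoints only when the likelier outcome has empirical frequency at most $1/2$, which has probability exponentially small in $T$. So \eqref{eq:presc} holds. At the uniform distribution, however, $\hc^\star-c^\star=0$ while $\hc_0^\star-c^\star=s_T/2$.
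\end{example}

\appendix

\section{Proof of Proposition \ref{prop:reg}: Regularity}\label{app:reg}

We use three textbook facts about finite concave functions on $\cP$.
\begin{itemize}
\item[(a)] Such a function is lower semicontinuous \cite[Theorem 10.2]{Roc}.
\item[(b)] It has a supergradient at each point of $\cPin$, and is differentiable wherever the supergradient is unique \cite[Theorems 23.4 and 25.1]{Roc}.
\item[(c)] If $f_n\to f$ pointwise and all these functions are differentiable on $\cPin$, then the gradients are continuous and $\nabla f_n\to\nabla f$ uniformly on compact subsets of $\cPin$ \cite[Theorems 25.5 and 25.7]{Roc}.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
The predictor $\hc_\infty$ is a continuous function of $x$ alone. For $0<r<\infty$ the predictor $\hc_r$ does not depend on $T$, and $\hc_0=c+s_T\sigma$ with $(s_T)$ bounded. It is therefore enough to show, for $f=\sigma$ and for $f=\hc_r$ with $0<r<\infty$, that $f$ is continuous on $\cX\times\cP$ and that its gradient is continuous on $\cX\times\cPin$. By (c), the second property follows from the first once each $f(x,\cdot)$ is concave and differentiable on $\cPin$.

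The function $\sigma$ is continuous, and $\sigma(x,\cdot)$ is concave as the square root of a nonnegative concave function. On $\cPin$ it is either identically zero or positive and smooth.

Now let $f=\hc_r$. The set $G=\{(Q,P):I(Q,P)\le r\}$ is convex and compact, so $f(x,\cdot)$ is concave and upper semicontinuous. By (a) it is continuous. Joint continuity follows from $|f(x,Q)-f(x',Q)|\le\max_i|\ell(x,i)-\ell(x',i)|$.

Finally, fix $x$, a point $Q\in\cPin$ and a maximizer $P$ in \eqref{eq:opt}. Then $P\in\cPin$ because $I(Q,P)<\infty$. If $g$ is a supergradient of $f(x,\cdot)$ at $Q$, then $(Q,P)$ maximizes $c(x,P')-\langle g,Q'\rangle$ over $(Q',P')\in G$. If $I(Q,P)<r$, this maximum is interior and $g=0$. Otherwise $P\ne Q$, so that $\nabla_PI(Q,P)\ne0$, and the Lagrange multiplier rule gives a $\lambda$ with
\[
\nabla_Pc(x,P)=\lambda\nabla_PI(Q,P),\qquad -g=\lambda\nabla_QI(Q,P).
\]
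The first equation determines $\lambda$, and the second then determines $g$. In both cases $g$ is unique, so $f(x,\cdot)$ is differentiable at $Q$ by (b).
\end{proof}

\end{document}
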